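\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{The Critical Stability Margin for Learning\\ Ergodic Control of Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
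This paper determines, up to constant factors, how much stability is needed to learn the optimal ergodic control of a diffusion on $\RR^d$ from one trajectory when no stabilizing policy is known. The unknown drift is bounded by $B$ and $L$-Lipschitz. At each distant state, an unknown one of $K$ actions pushes the process inward at speed $\delta$. For $d\ge2$ the critical value of $\delta$ is of order $\min\{B,(KLB)^{1/3}\}$. For $d=1$ and fixed $K$ it vanishes at infinity, and is of order $\sqrt{L/\log|x|}$. Above the critical margin, a single model-free algorithm almost surely does as well as the best stable policy. Below it, every algorithm lets the state escape to infinity almost surely for some drift in the class, although an optimal stabilizing control exists. In particular, a Lyapunov inequality that holds for some action, rather than for all actions, suffices for learning if and only if $d=1$.
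\end{abstract}

\section{Introduction}

In this paper, we ask when the optimal ergodic control of an unknown diffusion can be learned along a single trajectory. We find a phase transition in the strength of the best available restoring drift, and we locate it in every dimension.

The state follows the stochastic differential equation
\begin{equation}\label{sde}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\RR^d,
\end{equation}
and the controller wishes to minimize the long-run average of a cost $c(X_t,U_t)$. It knows neither $b$ nor $\sigma$, has no simulator, and cannot reset the state.

Bayraktar, Kara, Pradhan and Y\"uksel \cite{BKPY}, building on \cite{BK,KSY}, treat this problem by quantized Q-learning. They assume a Lyapunov inequality for \emph{every} action, so that no exploration can destabilize the system. They stress that their hypotheses are ones already used to prove that optimal controls exist. Existence, however, needs much less. If the cost discourages escape to infinity, one stabilizing policy is enough \cite[Section 3.4]{ABG}. This is the relevant case whenever a wrong action can make the system unstable. It is therefore natural to ask whether the conditions for existence suffice for learning and, if they do not, how much more is required.

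Several lines of work are related to this question. Recent finite-sample results for controlled diffusions \cite{BHX,Mou,YZYZ} concern episodic problems or off-policy data. Shah, Xie and Xu \cite{SXX} stabilize Markov decision processes on unbounded spaces when the optimal policy has a Lyapunov function, but their algorithm calls a simulator at each step. Without a simulator, instability of standard algorithms is documented empirically in \cite{Pavse}. Adaptive stabilization of stochastic systems is studied for linear models in \cite{HF} and for parametrized nonlinear models in \cite{SZNP}. In those models, data from one region are informative about every other region. For a general Lipschitz drift they are not.

The closest precedent is the theory of the maximum capability of feedback. Xie and Guo \cite{XG} proved that the scalar recursion $y_{n+1}=f(y_n)+u_n+w_{n+1}$, with bounded disturbances and an unknown $L$-Lipschitz function $f$, can be stabilized if and only if $L<3/2+\sqrt2$. See \cite{XueG} for sampled systems and \cite{Liu} for a recent parametric threshold. There the input is unlimited and its effect is known, and the obstruction comes from the time step. Here the state is observed continuously, and the obstruction is statistical: a bounded input of unknown effect must be identified through noise before the state moves on.

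Our contributions are as follows.
\begin{itemize}
\item For $d\ge2$, we identify the critical margin, with sharp dependence on the size of the drift, its Lipschitz constant and the number of actions.
\item For $d=1$, we show that the critical margin decays like $(\log|x|)^{-1/2}$, whatever the bound on the drift.
\item Above these margins, we give model-free algorithms that are exactly optimal in the long run. Below them, we show that no algorithm can even guarantee recurrence.
\item We settle when the Lyapunov hypothesis of \cite{BKPY} can be weakened from all actions to some action.
\end{itemize}

The proofs adapt several known ideas. Competing with countably many policies by means of a recovery procedure is in the spirit of \cite{RH}. Our two recovery rules are modelled on bacterial run-and-tumble motion \cite{BB} and on satisficing bandit indices \cite{TT}. The cube root is the one familiar from nonstationary bandits \cite{BGZ}. In dimension one we use the branching process of edge crossings \cite{KKS}, as is done for excited random walks \cite{KZ}, and Ingster's second-moment method \cite{IS}.

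\subsection{Problem Setup, Learners, and the Stability Margin}

The action set $\Act\subset\RR^N$ is compact and has at least two points. As in \cite{BKPY}, controls may take values in $\cP(\Act)$, and functions of the action are extended to $\cP(\Act)$ by integration. Throughout we assume the following.
\begin{itemize}
\item[(A1)] $b$ and $\sigma$ are bounded and Lipschitz continuous.
\item[(A2)] $\lambda I\le\sigma\sigma^{\mathsf T}\le I$ for some $\lambda>0$.
\item[(A3)] $c:\RR^d\times\Act\to\RR_+$ is bounded and Lipschitz continuous.
\end{itemize}
The upper bound in (A2) fixes the units. The lower bound is uniform, whereas in \cite{BKPY} it is local. We call $(b,\sigma)$ a \emph{model}, and write $\sL_\zeta f=\frac12\mathrm{Tr}(\sigma\sigma^{\mathsf T}\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f$. Assumption (A4) of \cite{BKPY} is the next condition with a maximum in place of the minimum.
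\begin{itemize}
\item[(A4$'$)] There are an inf-compact $\Lyap\in C^2(\RR^d)$, a compact set $\mathscr K$ and $C_0,C_1>0$ such that
\[\min_{\zeta\in\Act}\sL_\zeta\Lyap\le C_0\ind_{\mathscr K}-C_1\Lyap .\]
\end{itemize}

\noindent\textbf{Ergodic Cost Criterion:} A stationary Markov policy $v$ is \emph{stable} if it makes $X$ positive recurrent. We then denote its invariant law by $\eta_v$, and put
\[\rho_v=\int c(x,v(x))\,\eta_v(dx),\qquad \rho^*=\inf_{v\text{ stable}}\rho_v .\]
Suppose that the cost is near-monotone, that is, $\liminf_{|x|\to\infty}\min_\zeta c(x,\zeta)>\rho^*$. Then the infimum is attained, and $\rho^*$ is the optimal ergodic cost over all admissible controls, both pathwise and in mean \cite[Section 3.4]{ABG}.

\medskip
\noindent\textbf{Learners:} A \emph{learner} is a progressively measurable rule $U_t=\pi_t(\xi,X_{[0,t]})$, where $\xi$ is an independent random seed. The rule may depend on $c$ but not on the model. When $\sigma=I$, Girsanov's theorem gives a weak solution of \eqref{sde}, unique in law, for every learner. The learners that we construct use $c$ only through realized costs. They switch between stationary Markov policies at stopping times that do not accumulate, so they give unique strong solutions \cite[Theorem 2.2.12]{ABG}.

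A class of models is \emph{learnable} if one learner satisfies
\begin{equation}\label{opt}
\limsup_{T\to\infty}\frac1T\int_0^Tc(X_t,U_t)\,dt\le\rho^*\qquad\text{a.s.}
\end{equation}
for every model in the class, every cost and every initial state. The class \emph{defeats every learner} if, for every learner, cost and initial state, it contains a model with $\sigma=I$ under which $|X_t|\to\infty$ a.s.

All models below have a stable policy. For such models the second property excludes the first. Indeed, $c=\min\{|x|,1\}$ is near-monotone with $\rho^*<1$, while an escaping trajectory has average cost $1$.

\medskip
\noindent\textbf{Stability Margin:} Fix a set $\Act_0=\{\zeta_1,\dots,\zeta_K\}\subset\Act$ of $K\ge2$ actions, and let
\[m_b(x)=\max_{\zeta\in\Act_0}\Bigl(-b(x,\zeta)\cdot\frac{x}{|x|}\Bigr).\]
For $B,L>0$ and a positive function $\delta(\cdot)$, let $\cM_d(B,L,\delta)$ be the class of models such that
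\[|b|\le B,\qquad |b(x,\zeta)-b(x',\zeta)|\le L|x-x'|,\qquad \liminf_{|x|\to\infty}\frac{m_b(x)}{\delta(|x|)}\ge1 .\]
If $\delta$ is constant, every such model satisfies (A4$'$) with $\Lyap=\exp(\frac\delta2\sqrt{1+|x|^2})$, since
\[\min_\zeta\sL_\zeta\Lyap/\Lyap\le-\delta^2/2+\delta^2/8+o(1)\qquad\text{as }|x|\to\infty .\]

\subsection{Main Theorems and the Algorithms}

\begin{theorem}\label{T1}
Let $d\ge2$ and let $\delta>0$ be constant. There is an absolute constant $\kappa_0>0$ such that:
\begin{itemize}
\item[(i)] if $\delta\ge8(\max\{K,d\}LB)^{1/3}$, then $\cM_d(B,L,\delta)$ is learnable;
\item[(ii)] if $\delta\le\kappa_0\min\{B,(KLB)^{1/3}\}$, then $\cM_d(B,L,\delta)$ defeats every learner. The model can be chosen so that $\liminf_{t\to\infty}|X_t|/t\ge\delta/2$ a.s.
\end{itemize}
\end{theorem}

The class is empty for $\delta>B$. Hence, in each dimension $d\ge2$, the critical margin is of order $\min\{B,(KLB)^{1/3}\}$.

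\begin{theorem}\label{T2}
Let $d=1$ and $\delta(r)=\kappa\sqrt{L/\log r}$ for large $r$. There are an absolute constant $\kappa_1>0$ and a constant $\kappa_2$ depending only on $K$ such that, for all $B,L>0$:
\begin{itemize}
\item[(i)] if $\kappa\ge\kappa_2$, then $\cM_1(B,L,\delta)$ is learnable;
\item[(ii)] if $0<\kappa\le\kappa_1$, then $\cM_1(B,L,\delta)$ defeats every learner.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
The class of all models satisfying {\rm(A4$'$)} is learnable if $d=1$, and defeats every learner if $d\ge2$.
\end{theorem}

The scalar learner in Theorem \ref{T3} knows neither $\Lyap$ nor any constant of the model. The sharp dependence on $K$ in Theorem \ref{T1} also gives the threshold for a continuum of actions.

\begin{corollary}\label{C4}
Let $d\ge2$ and $\Act=[0,1]^N$. Consider the models with $|b|\le B$, with $b$ $L$-Lipschitz in $x$ and in $\zeta$, and with $\liminf m_b\ge\delta$, where $m_b$ is now computed over all of $\Act$. Put
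\[\delta_c=(L^{N+1}B)^{1/(N+3)},\]
and suppose that $\delta_c\le\min\{B,L\}$. This class is learnable if $\delta\ge C(d,N)\delta_c$, and defeats every learner if $\delta\le\min\{\kappa_0,1/64\}\delta_c$.
\end{corollary}

The following heuristic explains the two scales. Finding an action with inward speed $\delta$ takes time about $K/\delta^2$, and the answer remains valid over a distance $\delta/L$. In the plane, a circulation of speed $B$ can carry the state across this distance in time $\delta/(LB)$. The two times balance when $\delta^3=KLB$.

On the line there is no circulation. A lucky stretch of length $1/\delta$ can stop the outward motion, and the ground behind it can then be learned at leisure. Such a stretch contains $L/\delta^2$ independent decisions, so its probability is $\exp(-\Theta(L/\delta^2))$. The sum of these probabilities along the line changes from divergent to convergent when $L/\delta^2$ is of order $\log|x|$.

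\subsection*{Notation:}
\begin{itemize}
\item For a stationary policy $v$, we write $b_v(x)=b(x,v(x))$ and $c_v(x)=c(x,v(x))$. Its transition semigroup is $P^v_t$.
\item A \emph{table policy} is constant on each of finitely many dyadic cubes and on the complement of their union. Its values lie in a fixed countable dense subset of $\cP(\Act)$.
\item A \emph{recovery routine} is a learner that is run until $\tau=\inf\{t\ge0:|X_t|\le1\}$. It has \emph{order $q$} for a model if $(\Exp_x\tau^2)^{1/2}\le C(1+|x|)^q$ for all $x$.
\item $\|\cdot\|_r$ is the $L^r(\Prob)$ norm. The constant $C$ may change from line to line and may depend on the model.
\end{itemize}

Algorithm \ref{A1} is the learner. It calls Algorithm \ref{A2} as its recovery routine when $d\ge2$, and Algorithm \ref{A3} when $d=1$.

\begin{algorithm}[ht]
\caption{Ergodic Learning from a Recovery Routine}\label{A1}
\begin{algorithmic}[1]
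\STATE List all triples $(v_j,T_j,g_j)$ consisting of a table policy, a positive integer and a positive rational, in such a way that $T_j\le j$. Give triple $j$ an account $S_j=0$.
\STATE Run the recovery routine. Then repeat Steps 3--5 for episodes $n=1,2,\dots$
\STATE Call $j$ \emph{eligible} if $j\le1+\log n$ and $S_j\le\sqrt n$. Choose an eligible $j$ with least $g_j$, or $j=1$ if there is none.
\STATE Apply $v_j$ for time $T_j$, and then run a fresh copy of the recovery routine.
\STATE Add to $S_j$ the cost of the episode minus $g_j$ times its duration.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Recovery for $d\ge2$}\label{A2}
\begin{algorithmic}[1]
\STATE Put $A=4/\delta$ and $s=\delta/(16LB)$.
\STATE At the current time $t_0$, draw an action uniformly from $\Act_0$.
\STATE Hold it until $t=t_0+s$ or $|X_t|-|X_{t_0}|+\frac\delta2(t-t_0)=A$, whichever comes first. This is one \emph{run}. Return to Step 2.
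\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Recovery for $d=1$ (from $x>0$; it is mirrored for $x<0$)}\label{A3}
\begin{algorithmic}[1]
\STATE Fix a grid $0=y_0<y_1<\cdots$. For each $k\ge1$ fix a finite set of stationary policies on $[y_{k-1},y_{k+1}]$, called the \emph{arms} of site $k$, and rank them uniformly at random.
\STATE Hold any action until $X$ reaches the grid.
\STATE At $y_k$, choose the arm that minimizes the index $S+\sqrt n$, breaking ties by rank. Here $n$ counts the previous uses of the arm at this site, and $S$ is its number of right exits minus its number of left exits.
\STATE Apply this arm until $X$ reaches $y_{k-1}$ or $y_{k+1}$. Return to Step 3.
\end{algorithmic}
\end{algorithm}

\section{Learning I: From Recovery to Ergodic Optimality}

In this section we show that an algorithm which can return to the origin in polynomial time can be made optimal. We begin with two standard consequences of nondegeneracy.

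\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] For every $R$ and every open ball $O$ there is $p>0$ with the following property. Under any control, if $|X_T|\le R$ at a finite stopping time $T$, then $X_{T+1}\in O$ with conditional probability at least $p$. Consequently, a.s., either $|X_t|\to\infty$ or $X$ visits every open ball at arbitrarily large times.
\item[(ii)] Let $v$ be a stationary policy and $t>0$. If the functions $f_n$ are uniformly bounded and tend to $0$ a.e., then $\sup_{|x|\le1}P_t^v|f_n|(x)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For the driftless diffusion, the probability of being in $O$ at time $1$ is continuous and positive in the initial state. Since $\sigma^{-1}b$ is bounded, Girsanov's theorem and the Cauchy--Schwarz inequality bound this probability by $C$ times the square root of the controlled one. The last assertion follows from the conditional Borel--Cantelli lemma.

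(ii) The kernel $P^v_t$ is strong Feller \cite[Theorem 2.2.12]{ABG} and has a density. So the functions $P^v_t\sup_{m\ge n}|f_m|$ are continuous and decrease to $0$. Dini's theorem applies.
\end{proof}

We shall use the following tail condition, for $q\ge1$.
\begin{itemize}
\item[(T$_q$)] For every cost and every $\epsilon>0$, there is a stable $v$ with $\rho_v\le\rho^*+\epsilon$ and $\sup_{|x|\le1}\Exp^v_x|X_T|^q=o(T)$ as $T\to\infty$ along the integers.
\end{itemize}

\begin{proposition}\label{outer}
Suppose that, for some $q\ge1$, the model satisfies {\rm(T$_q$)} and the recovery routine has order $q$. Then Algorithm \ref{A1} satisfies \eqref{opt}.
\end{proposition}

\begin{proof}
\emph{Step 1: a good triple.} Fix $\epsilon>0$ and take $v$ from (T$_q$). By the ergodic theorem, $T^{-1}\Exp^v_x\int_0^Tc_v(X_t)dt\to\rho_v$ for every $x$. Shifting the time interval by one changes this average by $O(1/T)$. So Lemma \ref{basic}(ii) makes the convergence uniform on $|x|\le1$. Let $C$ be the constant in the order bound. We can fix an integer $T$ such that
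\begin{equation}\label{episode}
\sup_{|x|\le1}\Exp^v_x\Bigl[\int_0^Tc_v(X_t)\,dt+C\|c\|_\infty(1+|X_T|)^q\Bigr]\le(\rho^*+2\epsilon)T .
\end{equation}

Choose table policies $v^m\to v$ a.e. By Lemma \ref{basic}(ii) and bounded convergence,
\[\sup_{|x|\le1}\int_0^TP^v_t\bigl(|b_v-b_{v^m}|^2+|c_v-c_{v^m}|\bigr)(x)\,dt\to0 .\]
By Girsanov's theorem and Pinsker's inequality, the path laws on $[0,T]$ converge in total variation, uniformly on $|x|\le1$. Also, $|X_T|^q$ is bounded in $L^2$ over all controls. Hence \eqref{episode} holds for some table policy, with $3\epsilon$ in place of $2\epsilon$.

Let $j$ index the triple formed by this policy, $T$, and a rational $g\in[\rho^*+4\epsilon,\rho^*+5\epsilon]$. Its episodes last at least $T$. So each increment of $S_j$ has conditional mean at most $-\epsilon T$, and has bounded conditional second moment. The martingale strong law shows that $S_j$ stays bounded above a.s. Thus $j$ is eligible in all sufficiently late episodes.

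\emph{Step 2: accounting.} The duration $D_n$ of episode $n$ satisfies $D_n\ge1$ and $\Exp D_n^2\le C(1+\log n)^{2q}$. By the Borel--Cantelli lemma, $D_n\le n^{2/3}$ eventually. So from some random episode $n_0$ on, this bound holds and the chosen index $i$ is eligible with $g_i\le g$.

After episode $n\ge n_0$, every account used since $n_0$ is at most $\sqrt n+\|c\|_\infty n^{2/3}$. The total cost of episodes $n_0,\dots,n$ is therefore at most
\[g\sum_{l=n_0}^nD_l+(1+\log n)\bigl(\sqrt n+\|c\|_\infty n^{2/3}\bigr)+O(1),\]
where the last term comes from the balances before episode $n_0$. The elapsed time is at least $n$, and an unfinished episode costs $o(n)$. Hence the upper limit in \eqref{opt} is at most $g$. Let $\epsilon\to0$ along a sequence.
\end{proof}

For $d=1$, let $w_v(x)=\sigma(x)^{-2}\exp\int_0^x2b_v/\sigma^2$ be the speed density of $v$. The policy $v$ is stable if and only if $w_v$ is integrable, and then $\eta_v$ is proportional to $w_v$. Let $\underline v(x)$ be a measurable minimizer of $\zeta\mapsto xb(x,\zeta)$.

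\begin{lemma}\label{tail}
\begin{itemize}
\item[(i)] If a stable policy exists, then {\rm(T$_1$)} holds.
\item[(ii)] If $d=1$ and $w_{\underline v}$ has finite moments of all orders, then {\rm(T$_q$)} holds for every $q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $v$ be stable. Both $X_T/T$ and $T^{-1}\int_0^Tb_v(X_t)dt$ tend a.s.\ to $\int b_v\,d\eta_v$, which must be $0$ by recurrence. So $T^{-1}\Exp_x^v|\int_0^Tb_v(X_t)dt|\to0$ boundedly. As in Step 1 above, the convergence is uniform on $|x|\le1$. The stochastic integral contributes at most $\sqrt{dT}$ to $\Exp^v_x|X_T|$.

(ii) Let $v$ be stable, and let $v^R$ equal $v$ on $[-R,R]$ and $\underline v$ elsewhere. Then $w_{v^R}\le w_v$, with equality on $[-R,R]$. Hence $v^R$ is stable and $\rho_{v^R}\to\rho_v$. Also $w_{v^R}\le C_Rw_{\underline v}$, so $\eta=\eta_{v^R}$ has all moments. Scalar diffusions preserve the order of initial states. Thus, for $x\le1$ and all $T$ and $y$,
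\[\Prob^{v^R}_x(X_T>y)\le\eta((y,\infty))\big/\eta([1,\infty)).\]
The left tail is bounded in the same way. So $\Exp^{v^R}_x|X_T|^q$ is bounded in $T$ and in $|x|\le1$.
\end{proof}

\section{Learning II: Recovery Above the Critical Margin}

\subsection{Dimension Two and Higher}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
We may assume that $\delta\le B$. A stable policy exists by (A4$'$). By Proposition \ref{outer} and Lemma \ref{tail}(i), it suffices to show that Algorithm \ref{A2} has order $1$. The hypothesis gives $\delta s\ge8KA$.

Consider a run from $x$, where $|x|\ge R$ and $R$ is large, and let $T$ be its duration. By construction,
\begin{equation}\label{run}
|X_T|-|x|\le A-\delta T/2 .
\end{equation}
With probability at least $1/K$, the chosen action satisfies $b(x,\zeta)\cdot x/|x|\le-15\delta/16$. Suppose that it does. While $X$ stays within $\delta/(8L)$ of $x$, the It\^o drift of $|X|$ is at most
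\[-15\delta/16+\delta/8+O(1/R)\le-3\delta/4 .\]
The martingale part $M$ of $|X|$ has $\langle M\rangle_t\le t$. So the probability that the run ends early, before $X$ has left this ball, is at most
\[\Prob\bigl(\sup\nolimits_t(M_t-\delta t/4)\ge A\bigr)\le e^{-\delta A/2}=e^{-2}.\]
Since $Bs=\delta/(16L)$, Doob's inequality bounds the probability of leaving the ball during the run by
\[ds\,(16L/\delta)^2=16dL/(B\delta)\le16dLB/\delta^3\le1/32 .\]
Hence $\Prob(T=s)\ge1/(2K)$. The right side of \eqref{run} is therefore a bounded variable with mean at most $A-\delta s/(4K)\le-A$.

By Azuma's inequality, the probability that more than $n$ runs are needed to reach $\{|y|\le R\}$ at the end of a run decays exponentially in $n$, for $n\ge2|x|/A$. The time this takes thus has $L^2$ norm at most $C(1+|x|)$.

Divide the subsequent time into stages. Each stage lasts one unit of time and then continues until a run ends in $\{|y|\le R\}$. The durations of the stages have bounded conditional second moments. By Lemma \ref{basic}(i), each stage reaches the unit ball with conditional probability at least some $p>0$. Therefore
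\[\|\tau\|_2\le C(1+|x|)+C\sum_{i\ge0}(1-p)^{i/2}.\qedhere\]
\end{proof}

\subsection{A Random Walk Driven by Bandits}

By the strong Markov property, the grid points visited by Algorithm \ref{A3} form a walk of the following kind. Each arm at each site carries an independent i.i.d.\ sequence of steps $\pm1$, in which $-1$ has positive probability. Running the index rule indefinitely at site $k$ produces an \emph{output sequence}. The walk uses the $n$th term of this sequence on its $n$th visit to $k$.

Let $F_k(z)$ be the number of outputs $+1$ before the $z$th output $-1$, with $F_k(0)=0$. The random functions $F_k$ are independent. We first study one site.

\begin{lemma}\label{site}
For each $K$ there is $p_K\in(0,1/e]$ with the following property. Suppose that a site has at most $K$ arms, one of which has mean step at most $-\gamma$, where $0<\gamma\le1$. Then:
\begin{itemize}
\item[(i)] $F(z)\le z-\sqrt z+H$ for all $z$, where $H\ge0$ and $\Prob(H>(3+t)K/\gamma)\le e^{-t}$ for $t\ge0$;
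\item[(ii)] $\Prob(F(z)\le z-\sqrt z/2)\ge p_K$ for every integer $z\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S^*(m)$ be the sum of the first $m$ steps of the distinguished arm, and let
\[M(n)=\sup_{0\le m\le n}\bigl(S^*(m)+\sqrt m\bigr)\ge0 .\]
An arm chosen in one of the first $n$ plays has index at most $M(n)$ when it is chosen. One play raises its index by at most $2$. Summing the indices, and using subadditivity of the square root, we find that the sum $\Sigma(n)$ of the first $n$ outputs satisfies
\begin{equation}\label{index}
\Sigma(n)\le K(M(n)+2)-\sqrt n .
\end{equation}

At $n=z+F(z)$ we have $\Sigma(n)=F(z)-z$. This gives the inequality in (i) with $H=K(M(\infty)+2)$. By Hoeffding's lemma, $\exp(\gamma S^*(m)+\gamma^2m/2)$ is a supermartingale. Since $\sqrt m\le\gamma m/2+1/(2\gamma)$, we obtain $\Prob(M(\infty)>(t+\frac12)/\gamma)\le e^{-t}$. This proves (i).

For (ii), suppose that $\sqrt z\ge8K$ and $M(2z)\le\sqrt z/(4K)$. By \eqref{index}, $\Sigma(n)\le-\sqrt z/2$ for $z\le n\le2z$. The $z$th output $-1$ then occurs in this range, so $F(z)\le z-\sqrt z/2$. Dominate $S^*$ by a symmetric walk and apply Donsker's theorem. For a scalar Brownian motion $W$, this gives
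\[\liminf_{z\to\infty}\Prob\Bigl(M(2z)\le\frac{\sqrt z}{4K}\Bigr)\ge\Prob\Bigl(\sup_{t\le2}\,(W_t+\sqrt t)<\frac1{4K}\Bigr)>0,\]
uniformly over the laws of the arms. So (ii) holds for $z$ beyond some $z_K$.

For $z\le z_K$, with probability at least $2^{-z_K}/K$ the distinguished arm is ranked first and its first $z$ steps are $-1$. Its index $-n+\sqrt n$ then stays nonpositive, and $F(z)=0$.
\end{proof}

Put $\Gamma(K)=200K\log(1/p_K)$.

\begin{lemma}\label{walk}
Let $K_k$ be nondecreasing and let $\gamma_k\in(0,1]$ be nonincreasing. Suppose that, for all large $k$, site $k$ has at most $K_k$ arms, one of them has mean step at most $-\gamma_k$, and
\[\Gamma(K_k)\le\gamma_k\log k .\]
Then the number $\mathsf N$ of steps from site $k_0\ge1$ to site $0$ satisfies $\|\mathsf N\|_4\le Ck_0^3$, with $C$ independent of $k_0$.
\end{lemma}

\begin{proof}
Define $Z_0=0$ and $Z_k=F_k(Z_{k-1}+\ind_{\{k\le k_0\}})$. Whenever the walk is at $k$, its number of left steps from $k$ equals its number of right steps from $k-1$, plus $\ind_{\{k\le k_0\}}-1$. By induction on $k$, it makes at most $Z_k$ right steps from $k$ before reaching $0$. Hence
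\[\mathsf N\le k_0+2\sum_kZ_k .\]

Let the hypotheses hold for $k>k_1$. The variables $Z_1,\dots,Z_{k_1}$ have moments of all orders, bounded uniformly in $k_0$, by comparison with negative binomial laws. For $k>k_1$, Lemma \ref{site}(i) and $K_k/\gamma_k\le\log k$ give
\begin{equation}\label{rec}
Z_k\le Z_{k-1}-\sqrt{Z_{k-1}}+H_k+1,\qquad\Prob(H_k>(3+t)\log k)\le e^{-t}.
\end{equation}
In particular $\|Z_k\|_8\le Ck^2$.

Let $n\ge k_0$ be large, and let $E_n=\{\max_{k_1\le k\le2n}Z_k\le2n^{1/5}\}$. By \eqref{rec}, $E_n$ occurs if $Z_{k_1}\le n^{1/5}$ and $H_k+1\le n^{1/10}$ for $k_1<k\le2n$. So $\Prob(E_n^c)$ decays faster than any power of $n$.

Put $K=K_{2n}$ and $\gamma=\gamma_{2n}$. For $n<k\le2n$ we have $Z_k=F_k(Z_{k-1})$ and $\Exp H_k\le4K/\gamma$. If $\sqrt z\ge8K/\gamma$, Jensen's inequality gives
\[\Exp\sqrt{F_k(z)}\le\sqrt{z-\sqrt z/2}\le\sqrt z-1/4 .\]
Suppose that $Z$ starts from a value at most $2n^{1/5}$. By optional stopping and Markov's inequality, $\sqrt Z$ falls below $8K/\gamma$ within $12n^{1/10}$ sites with probability at least $1/2$. After that, each occurrence of the event in Lemma \ref{site}(ii) lowers $\sqrt Z$ by at least $1/4$. So at most $33K/\gamma$ consecutive occurrences bring $Z$ to $0$. They have probability at least
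\[p_K^{33K/\gamma}\ge(2n)^{-33/200}\ge n^{-1/4}.\]
Both phases fit into $\lfloor n^{1/4}\rfloor$ sites. Splitting $(n,2n]$ into blocks of this length, we get
\[\Prob(Z_{2n}>0,\,E_n)\le\bigl(1-\tfrac12n^{-1/4}\bigr)^{n^{3/4}-1}.\]
The value $0$ is absorbing beyond $k_0$. So for $k\ge2k_0$ the probability $\Prob(Z_k>0)$ decays faster than any power of $k$, uniformly in $k_0$. Finally,
\[\|\mathsf N\|_4\le k_0+2\sum_k\|Z_k\|_8\,\Prob(Z_k>0)^{1/8}\le Ck_0^3.\qedhere\]
\end{proof}

\subsection{Dimension One}

We first pass from steps to time. Under a stationary policy, the exit time from an interval of length $\ell$ has second moment at most $e^{C(1+\ell)}$. Both grids used below satisfy $y_{k+1}-y_k=o(\log k)$ and $k\le C(1+y_k)^2$. So the duration of a step from site $k$ has conditional second moment at most $Ck$, and the initial passage to the grid obeys the same kind of bound. The $i$th step starts at a site at most $k_0+i$. Hence, whenever Lemma \ref{walk} applies, the recovery time from $y_{k_0}$ satisfies
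\[\|\tau\|_2\le C\sum_{i\ge1}(k_0+i)^{1/2}\,\Prob(\mathsf N\ge i)^{1/2}\le Ck_0^6\sum_{i\ge1}\frac{(k_0+i)^{1/2}}{i^2}\le Ck_0^7 .\]
Thus Algorithm \ref{A3} has order $14$. By Proposition \ref{outer}, it remains to check the hypotheses of Lemmas \ref{tail}(ii) and \ref{walk}. We do this on the positive half-line, the other being symmetric.

Recall that a policy $v$ has a scale function $s$ with $s'=\exp(-\int2b_v/\sigma^2)$. From $y_k$, its odds of a right exit against a left exit are
\begin{equation}\label{odds}
\frac{s(y_k)-s(y_{k-1})}{s(y_{k+1})-s(y_k)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Let $\kappa_2=5\Gamma(K)$. Take the $K$ constant actions as arms, and the spacings
\[r_k=y_{k+1}-y_k=(L\log(k+2))^{-1/2}.\]
Then $\log y_k\sim\log k$ and $\delta(y_k)\sim\kappa Lr_k$. By the Lipschitz bound, for large $k$ some action has drift at most $-\mu_k$ throughout $[y_{k-1},y_{k+1}]$, where $\mu_k=\kappa Lr_k/2$.

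Normalize its scale function by $s'(y_k)=1$. Then $s'\le1$ to the left of $y_k$, and $s'(y)\ge1+2\mu_k(y-y_k)$ to the right. So \eqref{odds} is at most
\[\frac{r_{k-1}}{r_k(1+\mu_kr_k)}=1-\frac{\kappa/2+o(1)}{\log k}.\]
The mean step of this arm is at most $-\kappa/(5\log k)$ for large $k$, and Lemma \ref{walk} applies. The margin also gives $w_{\underline v}(x)\le Ce^{-\sqrt{|x|}}$, so Lemma \ref{tail}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} for $d=1$]
Condition (A4$'$) allows regions in which every action pushes outward, so we first extract an averaged margin from it. Let $v$ be a measurable minimizer in (A4$'$). Choose $R$ such that $\Lyap\ge1$ and $\sL_v\Lyap\le-C_1\Lyap$ on $[R,\infty)$. Let $s$ be the scale function of $v$, with $s(R)=0$. By Dynkin's formula, the process started at $x>R$ hits $R$ a.s., and the Green function formula gives
\[\Lyap(x)\ge C_1\int_R^\infty s(x\wedge y)\,\Lyap(y)\,\frac{2\,dy}{\sigma(y)^2s'(y)} .\]
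Apply this at a minimizer of $\Lyap$ on $[x,x+1]$, and restrict the integral to that interval. This gives $2C_1s(x)\int_x^{x+1}dy/s'(y)\le1$. Since $\log s'$ is Lipschitz, we conclude that $s'\ge\alpha s$ on $[R,\infty)$ for some $\alpha>0$. Hence
\[s(y+\ell)\ge e^{\alpha\ell}s(y)\qquad(y\ge R,\ \ell\ge0).\]
It also follows that $w_{\underline v}\le w_v$ decays exponentially, so Lemma \ref{tail}(ii) applies.

Let $y_{k+1}=y_k+\ell_k$, for nondecreasing positive integers $\ell_k\to\infty$. The arms at site $k$ are the policies that are constant on the cells of mesh $\ell_k^{-2}$ and take values in a fixed $\ell_k^{-2}$-net of $\Act$. Their number is at most $K(\ell_k)$, for a nondecreasing function $K(\cdot)$ that depends only on $\Act$. Choose $\ell_k$ so slowly growing that $\ell_k=o(\log k)$ and, eventually, $\Gamma(K(\ell_k))\le\frac12\log k$. This choice does not involve the model.

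By (A1), some arm has drift at most $\min_\zeta b+C\ell_k^{-2}\le b_v+C\ell_k^{-2}$ on $[y_{k-1},y_{k+1}]$. For large $k$ its odds \eqref{odds} are at most
\[e^{C/\ell_k}\,\frac{s(y_k)}{s(y_{k+1})-s(y_k)}\le\frac{e^{C/\ell_k}}{e^{\alpha\ell_k}-1}\to0 .\]
So Lemma \ref{walk} applies with $\gamma_k=1/2$.
\end{proof}

\section{Limits of Learning: Escape Below the Critical Margin}

In this section $\sigma=I$, and the learner and the initial state are fixed. We draw the drift at random from the class and show that $|X_t|\to\infty$ a.s.\ under the joint law. Fubini's theorem then supplies the required model. Fix Lipschitz functions $\psi_a:\Act\to[0,1]$, $1\le a\le K$, such that $\psi_a(\zeta_a)=1$ and the sets $\{\psi_a>0\}$ are disjoint.

\subsection{Dimension Two and Higher}

Replacing $X_t$ by $X_{st}/\sqrt s$ changes $(B,L,\delta)$ to $(\sqrt sB,sL,\sqrt s\delta)$. This preserves the hypothesis and the conclusion of Theorem \ref{T1}(ii). We may therefore assume that $\delta=10^{-4}\sqrt K$. Put
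\[\beta=B/2,\qquad r=\beta/100,\qquad R_0=2B/L .\]
The hypothesis gives $B\ge\delta/\kappa_0$ and $LB\ge10^{-8}\delta/\kappa_0^3$. So, for $\kappa_0$ small, we have $r\ge200\delta/L$ and $\beta\ge144\delta$, and $\beta$ exceeds any prescribed absolute constant.

\subsubsection{The Random Drift}

For $k\in\mathbb Z^2$, let $\chi_k(y)=\prod_{i=1,2}(1-|y_i/r-k_i|)^+$. These functions sum to $1$, and at most four are positive at any point. The set $\{\chi_k>0\}$ is an open square of diameter less than $3r$. Give each square an independent label $\theta_k$, uniform on $\{1,\dots,K\}$. Define
\[G_a(y)=\sum_k\chi_k(y)\ind_{\{\theta_k=a\}},\qquad h(y,\zeta)=\max_aG_a(y)-\sum_aG_a(y)\psi_a(\zeta).\]

\begin{lemma}\label{field}
The function $h$ takes values in $[0,1]$, is $(3/r)$-Lipschitz in $y$, and satisfies $\min_{\zeta\in\Act_0}h(y,\zeta)=0$. For fixed $y$ and $u\in\cP(\Act)$, we have $\Exp h(y,u)\ge1/8$. Conditionally on any set of labels, $h(y,u)$ has variance at most $12/K$.
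\end{lemma}

\begin{proof}
Any combination $\sum_kw_k\chi_k$ with $w_k\in[0,1]$ is $(\sqrt2/r)$-Lipschitz. Together with $\sum_a\psi_a\le1$ and $\psi_a(\zeta_a)=1$, this gives the first assertions.

Choose $k$ with $\chi_k(y)\ge1/4$. Then
\[\Exp h(y,u)\ge\Exp G_{\theta_k}(y)-\frac1K=\chi_k(y)\Bigl(1-\frac1K\Bigr)\ge\frac18 .\]

Now condition on some labels. The term $\sum_k\chi_k(y)\psi_{\theta_k}(u)$ has variance at most $1/K$. The term $\max_aG_a(y)$ takes one fixed value unless two of the at most four relevant labels coincide, at least one of them being free. That event has probability at most $6/K$. So the variance of $h$ is at most $(1+\sqrt6)^2/K\le12/K$.
\end{proof}

In the plane, with $y^\perp$ the rotation of $y$ by a right angle, let
\begin{equation}\label{drift2}
b(y,\zeta)=\frac{\beta y^\perp+\delta\,(32h(y,\zeta)-1)\,y}{\max\{|y|,R_0\}} .
\end{equation}
For $d>2$, write $x=(y,z)$ and give $z$ the drift $-\delta z/\max\{|z|,R_0\}$. The full drift is bounded by $\beta+32\delta\le B$. Its Lipschitz constant in $x$ is at most $96\delta/r+B/R_0\le L$. Moreover,
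\[|x|\,m_b(x)\ge\delta(|y|+|z|-2R_0).\]
So the model belongs to $\cM_d(B,L,\delta)$ for every choice of labels.

The $z$-component is independent of the labels and of the planar noise, so it can be included in the seed $\xi$. It therefore suffices to study the planar process $Y$, driven by a planar Brownian motion $W$.

\subsubsection{The Drift on Unexplored Ground}

Let $\cG_t$ be generated by $\xi$, the path up to time $t$, and the labels of the squares visited by then. The Girsanov density of the path involves only these labels. Hence, given $\cG_t$, the other labels are still independent and uniform. Also, $W$ is a $(\cG_t)$-Brownian motion.

Call $[i,i+1)$ \emph{slot $i$}. A time $t$ in slot $i$ is \emph{fresh} if $|Y_t-Y_{t'}|>3r$ for all $t'\le i$. Let $f_i$ be the amount of fresh time in slot $i$, and put
\[J_i=\delta\int_i^{i+1}\ind_{\{t\text{ fresh}\}}\bigl(32h(Y_t,U_t)-4\bigr)dt,\qquad\Delta_i=\int_i^{i+1}\frac{Y_t}{|Y_t|}\cdot dW_t .\]
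The function $h$ and the It\^o correction of $|Y|$ are nonnegative. So, if $|Y|\ge R_0$ throughout slot $i$,
\begin{equation}\label{radial}
|Y_{i+1}|-|Y_i|\ge-\delta+4\delta f_i+J_i+\Delta_i .
\end{equation}

\begin{lemma}\label{slot}
We have $\Exp[J_i\mid\cG_i]\ge-\delta/5$.
\end{lemma}

\begin{proof}
Condition on $\cG_i$, and let $\bar b(y,\zeta)$ be the conditional mean of $b(y,\zeta)$. Let $\mathbb Q$ be the joint law of the labels and of the path in slot $i$ when the same learner faces the drift $\bar b$. Under $\mathbb Q$, the path and the control are independent of the unvisited labels. At a fresh time, $h(Y_t,\cdot)$ depends only on unvisited labels. Hence $\Exp_{\mathbb Q}J_i\ge0$ by Lemma \ref{field}.

By the same independence and the variance bound, the relative entropy of $\mathbb Q$ with respect to the true conditional law is
\[\frac12\,\Exp_{\mathbb Q}\int_i^{i+1}|b-\bar b|^2(Y_t,U_t)\,dt\le\frac{6(32\delta)^2}K .\]
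By Pinsker's inequality, the two laws differ on any event by at most $32\delta\sqrt{3/K}<1/160$. Finally, $J_i$ lies in $[-4\delta,28\delta]$, an interval of length $32\delta$.
\end{proof}

\subsubsection{Escape}

We now show that the rotation keeps most times fresh, and that the resulting outward drift prevents the path from meeting itself after a full turn. Given $D$ and $R$, we say that there is a \emph{launch} at time $T$ if
\[|Y_T|\ge R\qquad\text{and}\qquad Y_{[0,T]}\subset\{|y|\le|Y_T|-D\}\cup\{|y-Y_T|\le2D\}.\]
Let $E$ be the event $\{\liminf_{t\to\infty}|Y_t|/t\ge\delta/2\}$.

\begin{lemma}\label{launch}
There are $D\ge16\beta+4$ and $R$ with the following property. For every finite integer-valued stopping time $T$, we have $\Prob(E\mid\cG_T)\ge1/2$ on the event of a launch at $T$.
\end{lemma}

\begin{proof}
Shift the clock so that $T=0$. Freshness still refers to the whole past.

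\emph{Step 1: short time lags.} Extend the future increments of $W$ to negative times by an independent Brownian motion. Call slot $i\ge0$ \emph{calm} if
\[|W_t-W_{t'}|\le\tfrac\beta4\max\{t-t',\tfrac14\}\qquad\text{for all }t\in[i,i+1]\text{ and }t'\le t .\]
The indicators of calm slots form a stationary ergodic sequence, independent of $\cG_0$. Their mean $p$ tends to $1$ as $\beta\to\infty$. So we may assume that $p\ge3/4$.

Let $t$ lie in a calm slot, with $|Y_t|\ge2R_0$. We claim that
\begin{equation}\label{short}
|Y_t-Y_{t'}|\ge\frac\beta4(t-t')\qquad\text{if }t'\ge0\text{ and }\frac14\le t-t'\le\frac{|Y_t|}{40\beta}.
\end{equation}
Indeed, for $u\in[t',t]$ we have $|Y_u-Y_t|\le\frac94\beta(t-t')\le|Y_t|/16$. So $|Y_u|\ge R_0$, and the unit vectors along $Y_u$ and $Y_t$ differ by at most $1/8$. The component of the drift along $Y_t^\perp/|Y_t|$ is then at least $\frac78\beta-31\delta\ge\beta/2$ on $[t',t]$. Subtracting the noise gives \eqref{short}.

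\emph{Step 2: the good event.} Put $\epsilon=\delta^2/(320\beta)$ and
\[M_n=\sum_{0\le i<n}\Bigl(J_i-\Exp[J_i\mid\cG_i]+\Delta_i+3\delta\,(\ind_{\{i\text{ calm}\}}-p)\Bigr).\]
There is a deterministic $D_0$ such that, with conditional probability at least $1/2$,
\begin{equation}\label{good}
|M_n|\le D_0+\epsilon n\quad\text{and}\quad\sup_{t,t'\in[n,n+1]}|Y_t-Y_{t'}|\le D_0+\epsilon n\qquad\text{for all }n\ge0 .
\end{equation}
For the martingale terms this follows from the H\'ajek--R\'enyi inequality, since their conditional variances are bounded. For the calm indicators it follows from the ergodic theorem, and for the oscillations from Gaussian tail bounds.

Since $\beta\ge144\delta$, we can choose $D\ge16\beta+4$ so large that, with $n_0=\lceil12D/\beta\rceil$,
\[4D_0+3\delta n_0+3r\le D/2 .\]
Then choose $R\ge\max\{D,4R_0\}$ with $\delta R/(80\beta)\ge3D+\delta$.

\emph{Step 3: induction.} Assume \eqref{good} and a launch at time $0$. We show that every slot $n\ge0$ has two properties: $|Y|\ge2R_0$ throughout it, and $f_n\ge3/4$ if it is calm and $n\ge n_0$.

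Suppose that all earlier slots have these properties. By \eqref{radial}, Lemma \ref{slot} and $3p-6/5\ge1$,
\[|Y_n|-|Y_m|\ge\delta(n-m)+M_n-M_m-3\delta n_0\qquad(0\le m\le n).\]
With \eqref{good} and the choice of $D$, this gives, for $t\in[n,n+1]$ and $t'\in[0,n]$,
\begin{equation}\label{long}
|Y_t|-|Y_{t'}|\ge\delta(n-t')-4\epsilon n-D/2+3r .
\end{equation}
Taking $t'=0$ and using $4\epsilon\le\delta/2$, we get the first property:
\begin{equation}\label{ball}
|Y_t|\ge|Y_0|-D/2+3r+\delta n/2\ge(R+\delta n)/2\ge2R_0 .
\end{equation}
If $t-t'>|Y_t|/(40\beta)$, then $n-t'>(R+\delta n)/(80\beta)-1$. By the choice of $\epsilon$ and $R$, the right side of \eqref{long} is then at least $5D/2+3r$.

Now let slot $n\ge n_0$ be calm, and let $t\in[n+\frac14,n+1)$. The last bound and \eqref{short} give
\[|Y_t-Y_{t'}|\ge\min\bigl\{\tfrac\beta4(t-t'),\ \tfrac52D+3r\bigr\}>3r\qquad(0\le t'\le n).\]
For $t'=0$ we have $\beta t/4\ge3D$, so $|Y_t-Y_0|>2D+3r$. Also $|Y_t|>|Y_0|-D+3r$ by \eqref{ball}. By the definition of a launch, $Y_t$ is thus farther than $3r$ from the path before time $0$ as well. So $t$ is fresh, which is the second property.

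Hence \eqref{ball} holds for every $n$, and $E$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii) and of Theorem \ref{T3} for $d\ge2$]
For an integer $m>\max\{R,|Y_0|\}$, let $T_m<\infty$ be the first time that $|Y|=m$. Put $T=\lfloor T_m\rfloor+2$. On $[T_m,T]$, consider the straight path from $0$ to $\frac32DY_{T_m}/m$. The increments of $W$ stay within distance $1$ of it with conditional probability at least some $p_D>0$, independent of $m$.

On that event, $Y-Y_{T_m}$ stays within $4\beta+1\le D/4$ of the same path, so there is a launch at $T$. By Lemma \ref{launch}, $\Prob(E\mid\cG_{T_m})\ge p_D/2$ for all large $m$. L\'evy's zero--one law gives $\Prob(E)=1$.

All these models satisfy (A4$'$), so Theorem \ref{T3} follows for $d\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C4}]
Note that $(L/\delta_c)^NLB=\delta_c^3$. For the first assertion, take for $\Act_0$ a $(\delta_c/L)$-net of $\Act$ with $2\le K\le C(N)(L/\delta_c)^N$ points. Restricting to $\Act_0$ lowers the margin by at most $\delta_c$, and Theorem \ref{T1}(i) applies.

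For the second, take a $(\delta_c/L)$-separated grid with $K\ge\max\{2,(L/\delta_c)^N\}$ points, and let $\psi_a(\zeta)=(1-2L|\zeta-\zeta_a|/\delta_c)^+$. Then $(KLB)^{1/3}\ge\delta_c$. The drift \eqref{drift2} has Lipschitz constant at most $64\delta L/\delta_c\le L$ in $\zeta$. So the models constructed above belong to the class.
\end{proof}

\subsection{Dimension One}

\subsubsection{The Random Drift}

Let $\psi=\psi_1-\psi_2$. Starting from a large $x_0$, define
\[\delta_j=\delta(x_j),\qquad x_{j+1}=x_j+1/\delta_j,\qquad n_j=\bigl\lfloor L/(160\delta_j^2)\bigr\rfloor .\]
Then $\delta_{j+1}/\delta_j\to1$ and
\begin{equation}\label{nj}
n_j\sim\frac{\log j}{160\kappa^2}.
\end{equation}
Divide \emph{block $j$}, the interval $[x_j,x_{j+1}]$, into $n_j$ equal cells. On each of its cells $k$, let $\varphi_k$ be the symmetric tent function of height $20\delta_j$, and let $\theta_k$ be an independent uniform sign. Put
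\[b(x,\zeta)=-\delta(x)+\sum_k\varphi_k(x)\bigl(1+\theta_k\psi(\zeta)\bigr)\qquad(x\ge x_0),\]
and $b(x,\zeta)=-\delta_0\max\{x/x_0,-1\}$ for $x<x_0$.

The sum is $(L/2)$-Lipschitz in $x$, and $m_b(x)=\delta(x)$ for $x\ge x_0$. Also $-\delta_j\le b\le40\delta_j$ on $[x_j,\infty)$. So the model belongs to $\cM_1(B,L,\delta)$ when $x_0$ is large.

\subsubsection{Counting Crossings}

From its first visit to $\{x_0,x_1,\dots\}$, cut the path into \emph{trials}. A $j$-trial starts at $x_j$ and ends at the first visit to a neighbouring point of this set, where the next trial starts. Let $\nu_j=\lfloor\epsilon n_j\rfloor$, for an absolute constant $\epsilon>0$ chosen below. Let $\tau_j\le\infty$ be the time at which the $\nu_j$th $j$-trial ends.

\begin{lemma}\label{cross}
There are absolute constants $\epsilon,\alpha>0$ such that, for all large $j$,
\[\Prob(\tau_j<\infty,\ \tau_j\le\tau_{j+1})\le e^{-\alpha n_j}.\]
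\end{lemma}

\begin{proof}
Let $T=\tau_j\wedge\tau_{j+1}$. We take $j$ so large that $x_{j-1}>X_0$ and $\nu_{j+1}\le2\nu_j$.

\emph{Step 1: many $j$-trials end on the right.} During a $j$-trial, $\exp(2\delta_{j-1}X)$ is a submartingale. So the trial ends on the right with conditional probability at least $1/(e^2+1)-o(1)\ge1/9$. By Azuma's inequality, the event that $\tau_j<\infty$ and fewer than $\nu_j/10$ of the first $\nu_j$ such trials end on the right has probability at most $e^{-2\nu_j/90^2}$.

Between two right exits from $x_j$ there is a left exit from $x_{j+1}$. It therefore remains to bound the probability that at least $\nu_j/10-1$ of the $(j+1)$-trials end on the left by time $T$.

\emph{Step 2: little is learned about any one cell.} For a cell $k$ of block $j$, let
\[I_k(t)=\int_0^t\varphi_k(X_u)^2\,\psi(U_u)^2\,du .\]
It grows only during $j$-trials and $(j+1)$-trials. Multiply space by $\delta_j$ and time by $\delta_j^2$. Such a trial then takes place in an interval of length at most $3$, with drift bounded by $41$. From any stopping time, its expected remaining duration is bounded by an absolute constant. By Tanaka's formula, so is its expected remaining local time at any point.

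After rescaling, the cell has width $1/n_j$ and its tent has height $20$. So the expected remaining increase of $I_k$ during the trial is at most $C_*/n_j$, with $C_*$ absolute. By Khas'minskii's lemma, the increase $\Delta I_k$ over one trial satisfies
\[\Exp\bigl[\exp(n_j\Delta I_k/(2C_*))\mid\text{past}\bigr]\le2 .\]
At most $3\nu_j$ such trials start before $T$. With $\iota=8C_*\epsilon$, we obtain
\begin{equation}\label{info}
\Prob\bigl(\max\nolimits_kI_k(T)\ge\iota\bigr)\le n_j2^{3\nu_j}e^{-4\epsilon n_j}\le n_je^{-\nu_j}.
\end{equation}
Let $T'$ be the minimum of $T$ and the first time that some $I_k$ reaches $\iota$. Let $E$ be the event that at least $\nu_j/10-1$ of the $(j+1)$-trials end on the left by time $T'$. By \eqref{info}, it suffices to bound $\Prob(E)$.

\emph{Step 3: a reference law.} Let $\mathbb Q$ be the law obtained by setting $\theta_k=0$ in block $j$, and leaving the other signs random. Under $\mathbb Q$, the drift is at least $-\delta_j+\sum_k\varphi_k$ on block $j$, and at least $-\delta_j$ on block $j+1$. Let $s$ be the scale function of this lower bound, with $s'(x_{j+1})=1$.

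For large $j$ we have $s(x_{j+2})-s(x_{j+1})\le8/\delta_j$. The integral of $\sum_k\varphi_k$ over the right half of block $j$ is $5$, so $s'\ge e^8$ on the left half. Since $s(X)$ is a submartingale during a $(j+1)$-trial, the trial ends on the left with conditional probability at most $16e^{-8}<1/100$. At most $2\nu_j$ such trials end by time $T'$. Azuma's inequality gives, for large $j$,
\begin{equation}\label{QE}
\mathbb Q(E)\le e^{-\nu_j/250}.
\end{equation}

\emph{Step 4: change of measure.} For the cells $k$ of block $j$, let
\[\Lambda_k(t)=\int_0^t\varphi_k(X_u)\,\psi(U_u)\,dW_u,\]
where $W$ is the driving Brownian motion under $\mathbb Q$. These martingales are orthogonal, and $\langle\Lambda_k\rangle=I_k$. Average the Girsanov density over the signs of block $j$. On events determined by the seed, the other signs and the path up to time $t$, the density of $\Prob$ with respect to $\mathbb Q$ is
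\[\mathsf D_t=\prod_k\cosh(\Lambda_k(t))\,e^{-I_k(t)/2}.\]
For $0\le I\le\iota$ we have
\[\cosh^2(\Lambda)e^{-I}=\tfrac12e^{-I}(\cosh2\Lambda+1)\le\tfrac12\bigl(e^{\iota-2I}\cosh2\Lambda+e^{-\iota}\bigr)=:\Phi(\Lambda,I).\]
This holds because $(e^u-1)\cosh2\Lambda\ge1-e^{-u}$ for $u=\iota-I\ge0$. By orthogonality, $\prod_k\Phi(\Lambda_k,I_k)$ is a positive local martingale under $\mathbb Q$, with initial value $(\cosh\iota)^{n_j}$. Hence
\[\Exp_{\mathbb Q}\mathsf D_{t\wedge T'}^2\le(\cosh\iota)^{n_j}\le e^{n_j\iota^2/2}.\]

Apply the Cauchy--Schwarz inequality to the part of $E$ that occurs by time $t$, and let $t\to\infty$. With \eqref{QE}, this gives
\[\Prob(E)\le\exp\bigl(16C_*^2\epsilon^2n_j-\nu_j/500\bigr).\]
The first term of the exponent is quadratic in $\epsilon$ and the second is linear. Choose $\epsilon$ with $16C_*^2\epsilon\le1/1000$. Then this bound, the bound \eqref{info} and the bound of Step 1 all decay exponentially in $n_j$, at absolute rates.
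\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Choose $\kappa_1$ with $\alpha/(160\kappa_1^2)=2$. For $\kappa\le\kappa_1$, the bounds of Lemma \ref{cross} are summable by \eqref{nj}. So a.s.\ there is $j_0$ such that, for all $j\ge j_0$, $\tau_j<\infty$ implies $\tau_{j+1}<\tau_j$.

If $\tau_{j_0}$ were finite, $X$ would reach every $x_j$, $j\ge j_0$, before that time. This is impossible for a continuous path. Hence only finitely many $j_0$-trials are completed. In particular, $X$ does not visit every open interval at arbitrarily large times. Lemma \ref{basic}(i) gives $|X_t|\to\infty$.
\end{proof}

\begin{remark}
In both constructions escape has probability one, so it persists after conditioning on finitely many labels or signs. Telling the learner the exact drift on a bounded set therefore does not help. Moreover, the most inward action of $\Act_0$ produces the same stable dynamics for all labels. For $c=\min\{(|x|-R)^+,1\}$ with $R$ large, the optimal cost is thus arbitrarily close to $0$, while the learner pays the maximal cost $1$.
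\end{remark}

\section{Conclusion}

The conditions under which an optimal ergodic control exists do not suffice for learning it. For bounded Lipschitz drifts, the inward margin that is needed has order $\min\{B,(KLB)^{1/3}\}$ when $d\ge2$, and order $\sqrt{L/\log|x|}$ when $d=1$. The lower bounds cover every nonanticipative algorithm, including those that sample and quantize the state.

The thresholds are determined up to constant factors, and for $d=1$ we have not identified their dependence on $K$. Our learners observe the state continuously, and we prove no rate of convergence for them. Exact constants, and the corresponding thresholds for unbounded drifts, remain open.

\end{document}
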